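# A Log-Star Law for the Dimension of Koopman Tracking Models with Nonlinear Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based tracking model predictive control (MPC) replaces a nonlinear plant by a controllable linear model. We study how the dimension of this model must grow as its error $\varepsilon$ tends to zero, when both the plant state and the plant input are recovered by nonlinear decoders and the lifted state may have memory. Consider a smooth discrete-time plant whose linearization is controllable at the steady states of a compact convex set of references. On a fixed neighborhood of these steady states, we construct a model of dimension $O(\log^*(1/\varepsilon))$, where $\log^*$ is the iterated logarithm. The Lipschitz constants of its decoders are polynomial in the dimension. Suppose in addition that the plant is analytic, single-input and not feedback linearizable, or is a generic underactuated polynomial system of sufficiently high degree. Then no finite-dimensional model with continuous decoders that reproduces these steady states is exact. Moreover, dimension $\Omega(\log^*(1/\varepsilon))$ is necessary among models whose conditioning is at most $\log_2(1/\varepsilon)$. From initial states near the steady states, a convex MPC based on the constructed model satisfies the constraints and converges to the best steady output of the plant in the reference set.

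## I. Introduction

Lifting a nonlinear system to a linear model is now a standard way to make predictive control convex [2]. The encoder and decoder are often neural networks [3], and the input may be transformed along with the state [4].

Wang, Yang, Pu and Manzie [1] combined such models with MPC for tracking [5]. Their scheme assumes a controllable or stabilizable lifted system and optimizes over its steady states. Its target is the best steady output of the model, which may differ from that of the plant, and exact convergence is stated only for a perfect model. The effect of network architecture and size on the approximation is left open. Two questions lie behind this. When does a perfect model exist? When none exists, how large must the lifted space be for a given error?

For a linear decoder and an untransformed input, Shang, Haseli, Cortés and Zheng [6] answered the first question: all nonlinearities must be confined to an autonomous subsystem. Heeg and Worthmann [7] exhibited a structural bias of such models. Nonlinear transformations of the input lead to feedback linearization and flatness [8]–[11], whose criteria rely on differentiable transformations. In continuous time, Baratchart and Pomet [12] showed that linearization by a static homeomorphism is almost as restrictive as smooth linearization. These results do not cover decoders that are merely continuous, noninvertible and defined on a space of arbitrary dimension. Nor do they determine the optimal relation between dimension and error.

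This paper addresses both questions for that wider class of decoders. The linearization of the plant is assumed controllable along the steady manifold.

1. For every such smooth plant, error $\varepsilon$ is attained on a fixed neighborhood of the steady manifold in dimension $O(\log^*(1/\varepsilon))$. More generally, a sufficiently accurate Lipschitz model on a region of linear controllability can be improved to error $\varepsilon$ by adding $O(\log^*(1/\varepsilon))$ input delays and changing its decoders.
2. An analytic single-input plant has a perfect model near a reference if and only if it is static feedback linearizable there. Generic underactuated polynomial plants of sufficiently high degree have no perfect model.
3. For the plants that item 2 excludes, the order $\log^*(1/\varepsilon)$ is optimal among models with conditioning at most $\log_2(1/\varepsilon)$.

The methods come from distributed computing. The construction makes the color reduction of Cole and Vishkin [13], in the form given in [14], Lipschitz continuous. Its separate treatment of nearly periodic signals follows the idea of Krieger's marker lemma [15]. The lower bound is an analogue of Linial's bound for coloring [16]. It uses Ramsey's theorem in the spirit of [17] and [18], and the obstruction it detects is a discrete counterpart of the ruled-manifold criterion [19].

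Section II defines the models. Section III gives the dimension bounds, and Section IV treats the closed loop. Section V contains an example and Section VI concludes. The longer proofs are in the appendices.

*Notation.* The symbol $\|\cdot\|$ is the maximum norm, and $\|x\|_Q^2=x^\top Qx$. We set $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. The least $j$ with $\operatorname{tow}(j)\ge\xi$ is $\log^*\xi$, so that $\log^*2^{65536}=5$. The letter $c$ denotes positive constants that may change from line to line.

## II. Problem Statement and Preliminaries

The plant is
$$x(k+1)=f(x(k),u(k)),\qquad y(k)=Cx(k),\tag{1}$$
with $f:\mathbb R^{n_x}\times\mathbb R^{n_u}\to\mathbb R^{n_x}$ smooth and with constraints $x\in\mathcal X$, $u\in\mathcal U$. We write $p=(x,u)$.

### A. Steady Manifold

**Assumption 1 (Controllable Steady States).** There are a compact convex set $\mathcal Y\subset\mathbb R^{n_y}$ with nonempty interior, $n_y\ge1$, and a smooth map $p^s=(x^s,u^s)$ defined near $\mathcal Y$. For every $y\in\mathcal Y$,
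$$f(p^s(y))=x^s(y),\qquad Cx^s(y)=y,\qquad p^s(y)\in\operatorname{int}(\mathcal X\times\mathcal U),$$
and the linearization of (1) at $p^s(y)$ is controllable.

Assumption 1 is in force throughout.

### B. Lifted Linear Models

**Definition 1 (Tracking Model).** A tracking model $\mathcal M$ consists of:

- a controllable system $z^+=Az+Bv$, with $z\in\mathbb R^{n_z}$ and $v\in\mathbb R^{n_v}$;
- a convex set $\mathcal Z$ of admissible pairs $(z,v)$;
- continuous decoders $x=\pi(z)$ and $u=\mu(z,v)$, written together as $\Pi=(\pi,\mu)$;
- a compact convex set $\mathcal Z_s\subset\operatorname{int}\mathcal Z$ of steady pairs with $\Pi(\mathcal Z_s)=p^s(\mathcal Y)$.

Its dimension is $n_z$, and its error is
$$\varepsilon(\mathcal M)=\sup_{(z,v)\in\mathcal Z}\|\pi(Az+Bv)-f(\Pi(z,v))\|.$$
The model is *perfect* if $\varepsilon(\mathcal M)=0$.

**Remark 1.** The architecture in [1] has $\mu(z,v)=v$ and a linear $\pi$. Definition 1 drops both restrictions and does not require $z$ to be a function of the current plant state. The error is measured on all of $\mathcal Z$, because an optimizer may select any admissible pair. A stabilizable model can be restricted to its controllable subspace, which contains all its steady states.

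A model can attain a small error trivially by allowing only very slow motion. Quantitative statements therefore need a normalization.

**Definition 2 (Conditioning).** For $\Lambda\ge2$, a tracking model is *$\Lambda$-conditioned* if:

1. $\Pi$ is $\Lambda$-Lipschitz;
2. $\mathcal Z$ contains the $1/\Lambda$-neighborhood of $\mathcal Z_s$;
3. for all $\zeta,\zeta'\in\mathcal Z_s$, some trajectory $(z(k),v(k))$ of the linear system equals $\zeta$ for $k<0$, equals $\zeta'$ for $k\ge n_z$, and stays within $\Lambda$ of $\zeta$. This trajectory need not be admissible.

Every tracking model with Lipschitz decoders is $\Lambda$-conditioned for some $\Lambda$.

## III. Dimension of Koopman Tracking Models

### A. Upper Bound

Call a compact set $\mathcal K$ of state-input pairs *$n$-controllable* if, along every plant trajectory $p(0),\dots,p(n-1)$ in $\mathcal K$, the derivative of $x(n)$ with respect to $(u(0),\dots,u(n-1))$ has rank $n_x$.

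**Theorem 1 (Accuracy Amplification).** Let $\mathcal K\subset\operatorname{int}(\mathcal X\times\mathcal U)$ be compact and $n$-controllable. There are $\rho,c>0$ with the following property. Let $\mathcal M_0$ be a tracking model with Lipschitz decoders, $\Pi(\mathcal Z)\subset\mathcal K$ and $\varepsilon(\mathcal M_0)\le\rho$. For every $\varepsilon\in(0,1/2]$ there are an integer $1\le L\le c\log^*(1/\varepsilon)$ and a tracking model $\mathcal M$ such that:

1. Up to a linear feedback, the linear part of $\mathcal M$ is that of $\mathcal M_0$ with an input delay of $2L+1$ steps. Its dimension is $n_z+(2L+1)n_v$.
2. $\varepsilon(\mathcal M)\le\varepsilon$, and $\mathcal M$ is $c'L^3$-conditioned with $c'$ independent of $\varepsilon$.
3. The new decoders map admissible pairs into $\mathcal X\times\mathcal U$. Up to a time shift, they change the decoding of each two-sided admissible trajectory of $\mathcal M_0$ by at most $c\,\varepsilon(\mathcal M_0)$. They leave it unchanged if it was already a plant trajectory.

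*Proof.* See Appendix A. ∎

**Corollary 1 (Existence).** There is $r>0$ such that, for every $\varepsilon\in(0,1/2]$, some tracking model has error at most $\varepsilon$, dimension $O(\log^*(1/\varepsilon))$ and conditioning $O((\log^*(1/\varepsilon))^3)$. Moreover, let $p$ be a two-sided plant trajectory such that
$$\|p(k)-p^s(\bar y(k))\|\le r,\qquad\|\bar y(k+1)-\bar y(k)\|\le r$$
for some sequence $\bar y$ in $\mathcal Y$. Then $p$ is exactly the decoding of an admissible lifted trajectory.

*Proof.* Let $\mathcal K$ be a small closed neighborhood of $p^s(\mathcal Y)$. Trajectories of length $n_x$ in $\mathcal K$ are close to constant ones, so $\mathcal K$ is $n_x$-controllable.

Define $\mathcal M_0$ by $z=(y,e)$, $v=(y',e',w)$ and
$$z^+=(y',e'),\qquad\pi=x^s(y)+e,\qquad\mu=u^s(y)+w,$$
where $p^s$ is extended to a Lipschitz map outside a neighborhood of $\mathcal Y$. A pair is admissible if $y$ and $y'$ are within $r$ of $\mathcal Y$ and
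$$\|y'-y\|,\ \|e\|,\ \|e'\|,\ \|w\|\le r.$$
The set $\mathcal Z_s$ is given by $y=y'\in\mathcal Y$ and $e=e'=0$, $w=0$.

This model has error at most $cr$, so Theorem 1 applies for every sufficiently small $r$. The stated trajectories are decodings of admissible trajectories of $\mathcal M_0$, and item 3 preserves them. ∎

**Remark 2.** In this model the lifted state is a window of proposed states and inputs, and the decoder corrects them so that they nearly satisfy (1). The construction uses $f$. Neither the neighborhood nor the admissible speed $r$ shrinks with $\varepsilon$.

### B. Lower Bound

The plant is *feedback linearizable* at a steady pair if a local analytic change of coordinates $(x,u)\mapsto(z(x),v(x,u))$ turns it into a controllable linear system.

A *$t$-biclique* in a set $\mathcal N$ consists of distinct states $x^1,\dots,x^t$, distinct states $\tilde x^1,\dots,\tilde x^t$ and inputs $u^{ij}$ such that
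$$(x^i,u^{ij})\in\mathcal N,\qquad f(x^i,u^{ij})=\tilde x^j\qquad\text{for all }i,j.$$

**Assumption 2 (Nonlinearity).** For some $y_0\in\mathcal Y$, the map $f$ is analytic near $p^s(y_0)$, and one of the following holds:

- **(a)** $n_u=1$ and the plant is not feedback linearizable at $p^s(y_0)$;
- **(b)** for some $t$, some neighborhood of $p^s(y_0)$ contains no $t$-biclique.

**Lemma 1 (Genericity).** Let $n_u<n_x$, $t=2n_x+1$ and $m\ge t^2-1$. The polynomial maps $f$ of degree at most $m$ that have a $t$-biclique lie in a proper algebraic subset of the coefficient space.

*Proof.* A biclique has $2tn_x+t^2n_u$ parameters. Its $t^2$ points $(x^i,u^{ij})$ are distinct. By polynomial interpolation, it therefore imposes $t^2n_x$ independent affine conditions on $f$. The maps with a biclique thus form a semialgebraic set of codimension at least $t^2(n_x-n_u)-2tn_x>0$. ∎

**Theorem 2 (Unavoidable Error).** Under Assumptions 1 and 2, no tracking model is perfect. Moreover, there is an integer $c$, depending only on the plant and its steady manifold, such that every $\Lambda$-conditioned tracking model satisfies
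$$\varepsilon(\mathcal M)\ge\Lambda^{-\operatorname{tow}(cn_z)}.\tag{2}$$

*Proof.* See Appendix B. ∎

**Corollary 2 (Log-Star Law).** Under Assumptions 1 and 2, the least dimension of a $\log_2(1/\varepsilon)$-conditioned tracking model with error at most $\varepsilon$ is $\Theta(\log^*(1/\varepsilon))$ as $\varepsilon\to0$.

*Proof.* Corollary 1 gives the upper bound. For $\ell=\log_2(1/\varepsilon)\ge16$, inequality (2) gives $\operatorname{tow}(cn_z)\ge\ell/\log_2\ell\ge\log_2\ell$. Hence $cn_z\ge\log^*(1/\varepsilon)-2$. ∎

**Corollary 3 (Perfect Models).** Let $f$ be analytic, $n_u=1$ and $y_0\in\mathcal Y$. A perfect tracking model exists for some nondegenerate interval of references containing $y_0$ if and only if the plant is feedback linearizable at $p^s(y_0)$.

*Proof.* By controllability the steady pairs locally form a curve, so $n_y=1$. Necessity is Theorem 2 applied to the interval. For sufficiency, use the inverse of the linearizing coordinates as the decoder on a small cube, and extend it continuously. A short arc of steady pairs corresponds to a segment of the line of linear steady pairs. ∎

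**Remark 3.** Time invariance is essential. If decoders could depend periodically on time, the colors in Appendix A could be replaced by $k\bmod(n+1)$. This would give an exact model of fixed dimension, much as in multirate linearization [20]. A controllable time-invariant model has no clock, and $\log^*(1/\varepsilon)$ is the cost of extracting one from the signal.

## IV. Analysis of Closed-loop Properties

We use the model of Corollary 1, whose steady pairs $(z^s(y),v^s(y))$ are linear in $y$. The controller stores the lifted state $z(k)$. Given a reference $y_t$ and weights $Q,R,S\succ0$, it solves
$$\begin{aligned}
\min_{\bar v,\ y_s\in\mathcal Y}\quad&\|y_s-y_t\|_S^2+\sum_{j=0}^{N-1}\Big(\|\bar z(j)-z^s(y_s)\|_Q^2+\|\bar v(j)-v^s(y_s)\|_R^2\Big)\\
\text{s.t.}\quad&\bar z(0)=z(k),\qquad\bar z(N)=z^s(y_s),\\
&\bar z(j+1)=A\bar z(j)+B\bar v(j),\quad(\bar z(j),\bar v(j))\in\mathcal Z,\quad 0\le j<N.
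\end{aligned}\tag{3}$$
This convex problem has the structure used in [1] and [5]. It is a quadratic program when $\mathcal Y$ is a polytope.

The first optimal input $v(k)$ updates $z(k)$ through the linear model. Let $(\hat x(k),\hat u(k))=\Pi(z(k),v(k))$, and let $y^\circ(k)$ be the $y$-entry at the center of the stored window. The plant receives
$$u(k)=\hat u(k)+K(y^\circ(k))\,(x(k)-\hat x(k)),\tag{4}$$
where $K(y)$ is the LQR gain, with identity weights, of the linearization at $p^s(y)$.

**Theorem 3 (Feasibility and Convergence).** Let $r$ in Corollary 1 be sufficiently small, independently of $\varepsilon$. Let $\varepsilon\le r$ and $N\ge2L+2$. Suppose $z(0)\in z^s(\mathcal Y)$ and $\|x(0)-\hat x(0)\|\le r$. Then, for every reference sequence, (3) remains feasible, the plant satisfies its constraints, and
$$\|x(k)-\hat x(k)\|\le c\lambda^k\|x(0)-\hat x(0)\|+c\varepsilon,\tag{5}$$
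with $c$ and $\lambda<1$ independent of $\varepsilon$. If the reference is eventually a constant $y_t$, then $y(k)$ converges to
$$y_{sr}=\arg\min_{y\in\mathcal Y}\|y-y_t\|_S^2.$$

*Proof.* See Appendix C. ∎

## V. Example

Consider the bilinear plant
$$x_1^+=x_2+x_1u,\qquad x_2^+=u,\qquad y=x_1,$$
with $\mathcal X=[-2,2]^2$, $\mathcal U=[-1,1]$ and $\mathcal Y=[0,1]$. Its steady pairs are $x_1=y$ and $x_2=u=y/(1+y)$. The controllability matrix has columns $(y,1)$ and $(1+uy,0)$, so Assumption 1 holds.

The successors of a state $x$ form the line $x_1^+=x_2+x_1x_2^+$. Different states give different lines, and two lines share at most one point. There is thus no 2-biclique, and Assumption 2(b) holds.

This plant therefore has no perfect tracking model in any dimension, whatever continuous networks are used as decoders. Yet there are models of dimension $O(j)$ and conditioning $O(j^3)$ with error $1/\operatorname{tow}(j)$.

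## VI. Conclusions

With nonlinear decoders and memory, a smooth plant with controllable linearizations has tracking models of error $\varepsilon$ and dimension $O(\log^*(1/\varepsilon))$ near its steady manifold. Under Assumption 2, exactness is impossible, and this order is optimal among models with conditioning at most $\log_2(1/\varepsilon)$.

The results concern the lifted dimension. They do not estimate the amount of data or the size of a network realizing the decoders, and the constants have not been optimized. The unicycle of [1] is not covered, because its linearization at rest is uncontrollable. A complete classification of multi-input plants with perfect models is not obtained here.

## Appendix A: Proof of Theorem 1

We may increase $n$, so assume $n\ge2$. For a sequence $p_k=(x_k,u_k)$ on an interval of integers, define the *defects*
$$d_k(p)=x_{k+1}-f(p_k).$$
A *rule of radius $L$* is a single function applied to every window $(p_{k-L},\dots,p_{k+L})$. Each formula below is used at those times where all its arguments exist. Put
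$$T=n!,\qquad w_k=(p_k,\dots,p_{k+T}),\qquad a_k=\min_{1\le i\le n}\|w_k-w_{k+i}\|.$$
Thus $a_k$ measures how far the sequence is from having a short period near time $k$.

**Lemma 2 (Lipschitz Coloring).** For $\eta\in(0,1/2]$ there are $D\le c\log^*(1/\eta)$ nonnegative 1-Lipschitz rules $\phi^1,\dots,\phi^D$, of radius at most $c\log^*(1/\eta)$, such that for every sequence in $\mathcal K$:

1. $\phi^m_k\phi^m_{k+i}=0$ for $1\le i\le n$;
2. if $a_k\ge\eta$, then $\max_m\phi_k^m\ge a_k/(cD)$.

*Proof.* After a translation and scaling, which affect only constants, $\mathcal K$ lies in the unit cube.

*Labels.* Fix an offset $s\in[0,1)$ and put $J=\lceil\log_2(1/\eta)\rceil$. The *level* of time $k$ is
$$j_k=\lfloor s-\log_2a_k\rfloor,$$
with $j_k=\infty$ if $a_k=0$. Call $k$ *active* if $j_k\le J$. Every time with $a_k\ge\eta$ is active, and active times satisfy $1/2<2^{j_k}a_k<2$.

Give an active time the label $(j_k,\lfloor2^{j_k+1}w_k+s\rfloor)$, computed coordinatewise. Labels can be written as binary strings of a common length at most $cJ$.

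Call two distinct active times *neighbors* if they are at most $n$ apart. Neighbors have different labels. Indeed, if neighbors $k<k'$ have the same level, then $2^{j_k+1}\|w_k-w_{k'}\|>1$.

*Shortening the labels.* Write $k\to k'$ if $k$ and $k'$ are neighbors and $j_{k'}\le j_k$. Replace the label of $k$ by a list with one slot for each $i\in\{\pm1,\dots,\pm n\}$. If $k\to k+i$, slot $i$ records the first position where the two old labels differ, together with the bit of $k$ at that position. Otherwise the slot is blank.

If $k\to k+i$, then $k$ and $k+i$ cannot have the same entry in slot $i$, since their bits differ at the position recorded by $k$. So neighbors keep different labels. The length changes from $\ell$ to $2n\lceil\log_2(2\ell+1)\rceil$. After $\nu\le c\log^*(1/\eta)$ repetitions, it is bounded by a constant. Call the final label the *color*.

By induction, the color of $k$ is determined by the set
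$$V_k=\{k':|k'-k|\le n\nu,\ j_{k'}\le j_k\}$$
and the initial labels on it. In particular, it is a function of the window of radius $n\nu+T+n$.

*Stability.* Fix $k$ with $a_k\ge\eta$. For each $k'$ with $|k'-k|\le n\nu$ and $a_{k'}>0$, list $-\log_2a_{k'}$. Also list the coordinates of $2^{j+1}w_{k'}$ for the two values $j=\lfloor-\log_2a_{k'}\rfloor$ and $j=\lfloor-\log_2a_{k'}\rfloor+1$. The list has fewer than $N_0$ entries, where $N_0\le c(\nu+1)$ is a fixed integer.

Use the offsets $s\in\{0,1/N_0,\dots,(N_0-1)/N_0\}$. For each listed number $\xi$, at most one offset puts $\xi+s$ at distance less than $1/(2N_0)$ from $\mathbb Z$. Some offset therefore does this for no listed number. Fix it.

Perturb the window by at most $\kappa=a_k/(32N_0)$, so that each $a_{k'}$ changes by at most $2\kappa$. Put $\vartheta=2^{s-j_k-1}\ge a_k/2$. Then $j_{k'}\le j_k$ exactly when $a_{k'}>\vartheta$.

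- If $a_{k'}>\vartheta$, then $\log_2a_{k'}$ changes by at most $12\kappa/a_k$, and $2^{j_{k'}+1}w_{k'}$ changes by at most $4\kappa/a_k$. Both amounts are below $1/(2N_0)$, so the level and label are unchanged.
- If $a_{k'}\le\vartheta$, the choice of offset gives $a_{k'}\le2^{-1/(2N_0)}\vartheta\le\vartheta-a_k/(8N_0)$. So $a_{k'}$ remains at most $\vartheta$.

Thus $V_k$, its labels and the color of $k$ are unchanged.

*The rules.* Let $m$ range over all pairs of an offset and a color. Let $\phi^m$ be the distance, truncated at 1, to the set of windows in $\mathcal K$ whose center does not receive that color under that offset. These rules are 1-Lipschitz. Property 1 holds because neighbors have different colors. Property 2 follows from stability. ∎

**Lemma 3 (Finite-Window Repair).** There are $\rho,c>0$ such that, for every $\varepsilon\in(0,1/2]$, some $cL^3$-Lipschitz rule $\mathcal R$ of radius $1\le L\le c\log^*(1/\varepsilon)$ has the following property. If $p$ lies in $\mathcal K$ and all its defects have norm at most $\varepsilon_0\le\rho$, then $\hat p=\mathcal Rp$ satisfies
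$$\|\hat p_k-p_k\|\le c\varepsilon_0,\qquad\|d_k(\hat p)\|\le\varepsilon.$$

*Proof.* **(i) Two correction maps.** Let $G$ be a smooth map whose derivative is surjective on a compact set. By the implicit function theorem, for $P$ near this set and small $e$, the equation
$$G(P+W)=G(P)-e$$
has a unique small solution $W(P,e)$ in the range of $G'(P)^\top$. This solution is smooth and $W(P,0)=0$. Hence, on a compact neighborhood,
$$\begin{aligned}
\|W(P,e)\|&\le c\|e\|,\\
\|W(P,e)-W(\tilde P,\tilde e)\|&\le c\|e-\tilde e\|+c\|e\|\,\|P-\tilde P\|.
\end{aligned}\tag{6}$$

First apply this to
$$G(p_0,\dots,p_{n-1})=\big(x_0,\ x_1-f(p_0),\ \dots,\ x_{n-1}-f(p_{n-2}),\ f(p_{n-1})\big).$$
By $n$-controllability, its derivative is surjective at plant trajectories in $\mathcal K$. Let $e$ be nonzero only in the second block. We obtain a *single correction*: it changes only $p_0,\dots,p_{n-1}$, fixes $x_0$, subtracts a prescribed vector from $d_0$, and preserves all other defects.

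Second, apply it to
$$G(p_0,\dots,p_{T-1})=\big(x_{(i+1)\bmod T}-f(p_i)\big)_{0\le i<T}$$
on the set of all cyclic shifts of length-$T$ plant trajectories in $\mathcal K$. To check surjectivity, let $(\lambda_i)$ annihilate the range of the derivative at an unshifted trajectory. Then, with indices modulo $T$,
$$\lambda_{i-1}=\lambda_i\,\partial_xf(p_i),\qquad\lambda_i\,\partial_uf(p_i)=0.$$
Controllability gives $\lambda_{n-1}=0$, and the first relation then gives $\lambda_i=0$ for all $i$. Denote the resulting map by $W^{\rm per}$. By uniqueness, it commutes with cyclic shifts.

By compactness, the windows of $p$ are arbitrarily close to the two compact sets just used when $\rho$ is small.

**(ii) Nearly periodic stretches.** Put
$$P_k=(p_k,\dots,p_{k+T-1}),\qquad E_k=(d_k(p),\dots,d_{k+T-1}(p)).$$
Let $p^0_k$ be the first block of $P_k+W^{\rm per}(P_k,E_k)$, and put $d^0_k=d_k(p^0)$. By (6),
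$$\|p^0_k-p_k\|\le c\varepsilon_0,\qquad\|d_k^0\|\le c\varepsilon_0.$$

Every $i\le n$ divides $T$, so $\|p_{k+T}-p_k\|$ and $\|p_{k+T+1}-p_{k+1}\|$ are at most $Ta_k$. Hence $(P_{k+1},E_{k+1})$ is within $ca_k$ of the cyclic shift of $(P_k,E_k)$. It follows that $p^0_{k+1}$ is within $ca_k$ of the second block of $P_k+W^{\rm per}(P_k,E_k)$. The defect between the first two blocks of this tuple is zero by construction. Therefore, for some $c_1\ge1$,
$$\|d_k^0\|\le c_1a_k.\tag{7}$$

**(iii) Remaining defects.** Apply Lemma 2 to the original sequence $p$, with $\eta=\varepsilon/c_1$. Let $\operatorname{sat}_b$ clip each coordinate to $[-b,b]$. Define $b_k^0=0$ and
$$b_k^m=c_2D\sum_{m'\le m}\phi_k^{m'},\qquad e_k^m=\operatorname{sat}_{b_k^m}(d_k^0)-\operatorname{sat}_{b_k^{m-1}}(d_k^0).$$
Choose $c_2$ so that $b_k^D\ge c_1a_k$ whenever $a_k\ge\eta$. Since $b_k^m$ is nondecreasing in $m$,
$$\sum_m\|e_k^m\|\le n_x\|d_k^0\|\le c\varepsilon_0.\tag{8}$$

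For $m=1,\dots,D$, obtain $p^m$ from $p^{m-1}$ by applying at each time $k$ the single correction with vector $e_k^m$. This vector vanishes unless $\phi_k^m>0$. The nonzero corrections of one round thus start more than $n$ steps apart, and
$$d_k(p^m)=d_k(p^{m-1})-e_k^m.$$
Each entry is affected only by corrections starting at $n$ different times. By (6) and (8), its total displacement over all rounds is at most $c\varepsilon_0$, with $c$ independent of $D$. By induction on $m$, all corrections are defined if $\rho$ is small, independently of $\varepsilon$.

Put $\hat p=p^D$. Its defect at $k$ is $d_k^0-\operatorname{sat}_{b_k^D}(d_k^0)$. By (7), this vanishes if $a_k\ge\eta$ and has norm at most $\varepsilon$ otherwise. Each round adds at most $n$ to the radius, so we may take $D\le L\le c\log^*(1/\varepsilon)$.

**(iv) Lipschitz constant.** Take two windows that satisfy the hypotheses and are at distance $\Delta$. Their vectors $e_k^m$ differ by at most $cD^2\Delta$. Let $\Delta'$ be the largest difference between corresponding entries over all rounds. Summing (6) over the rounds and using (8) gives
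$$\Delta'\le c\Delta+cD^3\Delta+c\rho\Delta'.$$
For $c\rho\le1/2$, the rule is therefore $cL^3$-Lipschitz on such windows. McShane's theorem, applied to each coordinate, extends it to all windows with the same constant. ∎

*Proof of Theorem 1.* After a linear change of the input, $A$ is Schur stable. Take the new state $(z_0,v_0,\dots,v_{2L})$ and the new input $v_{2L+1}$. The successor state is
$$(Az_0+Bv_0,\ v_1,\dots,v_{2L+1}).$$
This system is controllable: first feed inputs that steer the old state, and then fill the delay line.

Put $z_{i+1}=Az_i+Bv_i$. Declare the new pair admissible if $(z_i,v_i)\in\mathcal Z$ for $0\le i\le2L+1$, which is a convex condition. The points $p_i=\Pi(z_i,v_i)$ then lie in $\mathcal K$ and have defects of norm at most $\varepsilon(\mathcal M_0)$.

Take $\mathcal R(p_0,\dots,p_{2L})$ as the new decoder. Lemma 3 gives the error bound. It also gives item 3, once $\rho$ is so small that the $c\rho$-neighborhood of $\mathcal K$ lies in $\mathcal X\times\mathcal U$. The new steady pairs are $(z,v,\dots,v)$ with $(z,v)\in\mathcal Z_s$. They have zero defects, so their decodings are unchanged.

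Since $A$ is Schur stable, the linear maps from the new pair to $(z_i,v_i)$ are bounded uniformly in $i$ and $L$. This gives a Lipschitz constant $c'L^3$ and a constraint margin independent of $L$. An old transfer between steady pairs gives a new one with the same bound and $2L+1$ additional steps. Thus $\mathcal M$ is $c'L^3$-conditioned. ∎

## Appendix B: Proof of Theorem 2

We use three classical facts.

- **Uniform finiteness** [21, §3]. If a function is analytic near a closed cube, there is $t$ such that its restriction to any axis-parallel segment of the cube either vanishes identically or has fewer than $t$ zeros.
- **Łojasiewicz's inequality** [21, §6]. If $F_1,F_2$ are analytic near a closed cube and $F_2$ vanishes at every zero of $F_1$ in the cube, then $|F_2|^q\le c|F_1|$ on the cube for some $q,c>0$.
- **Ramsey's theorem**, with the bound of [22]. For all $k,\nu,N$ there is $M$, with $\log^*M=O(k+\log^*(\nu N))$, such that every $\nu$-coloring of the $k$-subsets of $\{1,\dots,M\}$ is constant on the $k$-subsets of some $N$-element set.

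Center the coordinates at $p^s(y_0)$. All constants, including those in $O(\cdot)$, are independent of the model.

### 1. Configurations that the plant excludes

*Case (b).* Choose a small closed cube $\mathcal N=\mathcal N_x\times\mathcal N_u$, centered at the origin, that contains no $t$-biclique. Apply Łojasiewicz's inequality to the sum of the squared residuals and the product of the squared Euclidean distances within each of the two families of states. This gives an integer $q_0\ge1$ such that
$$\max_{i,j}\|f(x^i,u^{ij})-\tilde x^j\|\ge\delta^{q_0}/c\tag{9}$$
whenever $\delta\le1$, $u^{ij}\in\mathcal N_u$, and each of the families $(x^i)$ and $(\tilde x^j)$ is $\delta$-separated in $\mathcal N_x$. In this case let $\theta$ be the identity map of $\mathbb R^{n_x}$.

*Case (a).* Consider an analytic single-input system of dimension $d$ with controllable linearization at the origin. Reorder the states and take the last successor coordinate as the new input. The system becomes
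$$g(x,u)=(\gamma(x,u),u),$$
which is linear if $d=1$.

For $d\ge2$, controllability implies that $\partial_x\gamma(0)$ has rank $d-1$. Hence $(x,u)\mapsto(g(x,u),\ell(x))$ is locally invertible for some coordinate function $\ell$. Write its inverse as $(x',\alpha)\mapsto(P(x',\alpha),x'_d)$, so that $P(x',\cdot)$ parametrizes the predecessors of $x'$. Define
$$\Gamma(x,u,\alpha,\beta)=\gamma\big(P(g(x,u),\alpha),\beta\big)-\gamma(x,\beta).$$
The next lemma is a version of the usual stepwise reduction in feedback linearization; compare [8].

**Lemma 4 (Reduction).** In case (a) there are such a system $g$, with $2\le d\le n_x$ and $\Gamma\not\equiv0$, and analytic germs $\theta,\theta_u$ vanishing at the origin, such that
$$\theta(f(x,u))=g(\theta(x),\theta_u(x,u)).$$
The curve $y\mapsto\theta(x^s(y))$ has nonzero derivative at $y_0$.

*Proof.* Start with the plant in the above form. Its curve of steady states has nonzero derivative, by Assumption 1.

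Suppose $d\ge2$ and $\Gamma\equiv0$. Put $\omega(x')=\gamma(P(x',0),0)$. Then $\omega(g(x,u))=\gamma(x,0)$ does not depend on $u$. Also, $\omega(x')=(x'_1,\dots,x'_{d-1})$ when $x'_d=0$. So $(\bar x,x_d)=(\omega(x),x_d)$ are local coordinates, in which the system reads
$$\bar x^+=\bar g(\bar x,x_d),\qquad x_d^+=u.$$

Regard $x_d$ as the input of $\bar g$. The linearization of $\bar g$ is controllable. If $(\bar z(\bar x),\bar v(\bar x,x_d))$ linearizes $\bar g$, then the state $(\bar z,\bar v)$ and the input $\bar v(\bar g(\bar x,x_d),u)$ linearize $g$.

Along the steady curve, $\bar x=\bar g(\bar x,x_d)$, and $\partial_{x_d}\bar g(0)\neq0$. If the derivative of $\bar x$ along this curve vanished at $y_0$, so would that of $x_d$. Hence the reduced steady curve again has nonzero derivative.

Repeat with $\bar g$. Reaching dimension one would make the plant feedback linearizable, so the process stops earlier with $\Gamma\not\equiv0$. ∎

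For this $g$, put $x^{j+1}=g(x^j,u_j)$ and
$$F(x^0;u_0,\dots,u_d,\alpha,\beta)=\Gamma_*(x^d,u_d,\alpha,\beta),$$
where $\Gamma_*$ is a component of $\Gamma$ that is not identically zero. Work on a small closed cube centered at the origin. By controllability, $(u_0,\dots,u_{d-1})\mapsto x^d$ is an open map there. Hence $F(x^0;\cdot)\not\equiv0$ for every $x^0$.

Let $t$ be given by uniform finiteness for $F$. A *tree* consists of a point $x^0$, then $t$ values of $u_0$, for each of these $t$ values of $u_1$, and so on through $u_d,\alpha,\beta$. All values lie in the cube. The tree is *$\delta$-separated* if sibling values differ by at least $\delta$.

The function $F$ cannot vanish at all leaves of a tree with distinct siblings. Suppose it did, and argue from the leaves to the root. If $F$ vanishes identically in the later variables at each child of a node, then for any fixed values of those variables it has $t$ zeros in the children's variable. It therefore vanishes identically at the node. At the root this contradicts $F(x^0;\cdot)\not\equiv0$.

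Apply Łojasiewicz's inequality to the sum of $F^2$ over the leaves and the product of all sibling differences. For some integer $q_0\ge1$, every $\delta$-separated tree with $\delta\le1$ satisfies
$$\max_{\rm leaves}|F|\ge\delta^{q_0}/c.\tag{10}$$

Extend the germ $\theta$ to a globally Lipschitz map. Choose a closed cube $\mathcal N=\mathcal N_x\times\mathcal N_u$, centered at the origin, so small that the identity of Lemma 4 holds on it and all coordinates of $\theta$ and $\theta_u$ lie in the range allowed for trees.

### 2. A model gives a sliding-window map

In both cases, choose small constants $r_0>0$ and $0<\kappa\le1$ such that:

- $p^s(y)\in\frac12\mathcal N$ for $y\in\mathcal Y$ with $\|y-y_0\|\le r_0$;
- some $y\in\mathcal Y$ has $\|y-y_0\|=r_0$, and every such $y$ satisfies $\|\theta(x^s(y))-\theta(x^s(y_0))\|\ge\kappa$.

Take any tracking model and write $L=n_z$ and $\varepsilon=\varepsilon(\mathcal M)$. Pick $\zeta\in\mathcal Z_s$ that decodes to $p^s(y_0)$. Follow a segment in $\mathcal Z_s$ toward a pair whose decoded output is at distance $r_0$ from $y_0$. Let $\zeta'$ be the first point where this distance is reached. The segment $[\zeta,\zeta']$ decodes into $\frac12\mathcal N$.

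Take an $L$-step transfer from $\zeta$ to $\zeta'$. If the model is $\Lambda$-conditioned, take the one in Definition 2. Let $h_i$ be its value at time $i$ minus its value at time $i-1$. Then $h$ is a trajectory supported on $0,\dots,L$, its sum is $\zeta'-\zeta$, and the state part of $h_0$ is zero. Define
$$\zeta[s_1,\dots,s_{L+1}]=\zeta+\sum_{i=0}^Lh_i\,s_{L+1-i}.$$
Its state part $z[s_1,\dots,s_L]$ does not depend on $s_{L+1}$. By linearity, its successor state is $z[s_2,\dots,s_{L+1}]$. Put
$$\Phi(s_1,\dots,s_L)=\theta\big(\pi(z[s_1,\dots,s_L])\big).$$
This map is continuous, and $\|\Phi(1,\dots,1)-\Phi(0,\dots,0)\|\ge\kappa$.

By compactness there is an integer $m_1\ge1$ with the following property. If all $s_i$ are within $2^{-m_1}$ of one point of $[0,1]$, then $\zeta[s_1,\dots,s_{L+1}]$ is admissible and decodes into $\mathcal N$.

### 3. Arguments on which the map cannot be constant

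Put $q=q_0+1$. Let $M$ be given by Ramsey's theorem for $(L+1)$-subsets, $(L+3)^L$ colors and a homogeneous set of size $t(2L+n_x)$.

Define recursively
$$\delta_i=\kappa\,2^{-i-2}\,2^{-(m_i+1)L},$$
and choose $m_{i+1}>m_i$ so that $\Phi$ changes by at most $\delta_i/2$ between points of $[0,1]^L$ at distance at most $2^{-m_{i+1}}$. Let $\mathcal G_i=2^{-m_i}\mathbb Z\cap[0,1]$. These grids are nested.

Some component $\varphi$ of $\Phi$ covers an interval of length $\kappa$ along the diagonal. The $\delta_i$-neighborhoods of the finite sets $\varphi(\mathcal G_i^L)$ have total length at most
$$\sum_{i\ge1}2\delta_i\,2^{(m_i+1)L}=\kappa/2.$$
Choose $\sigma\in[0,1]$ such that $\varphi(\sigma,\dots,\sigma)$ lies outside all of them. Let $\sigma_i$ be the largest point of $\mathcal G_i$ not exceeding $\sigma$.

For an increasing tuple $I=(i_1,\dots,i_L)$ in $\{1,\dots,M\}$, put
$$X(I)=\Phi(\sigma_{i_1},\dots,\sigma_{i_L}).$$
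Suppose $\max I=i<\min I'$. The chosen component of $X(I)$ is at least $\delta_i$ from $\varphi(\sigma,\dots,\sigma)$, while that of $X(I')$ is within $\delta_i/2$ of it. Therefore
$$\|X(I)-X(I')\|\ge\delta_M/2\qquad\text{whenever }\max I<\min I'.\tag{11}$$

### 4. Applying Ramsey's theorem

Put $\tau_0=\delta_M/(c_0L)$ and $\tau_{j+1}=\tau_j^q$, where $c_0\ge4$ is a large constant fixed below. The thresholds $\tau_0,\dots,\tau_{L+1}$ divide $[0,\infty)$ into $L+3$ intervals, each closed on the left.

Color each set $E=\{k_1<\dots<k_{L+1}\}$ by recording which interval contains each of the numbers
$$\|X(E\setminus\{k_i\})-X(E\setminus\{k_{i+1}\})\|,\qquad i=1,\dots,L.$$
The two tuples in this expression differ only in position $i$, and every such pair of increasing tuples arises in this way.

Let $\mathcal H$ be a homogeneous set of size $t(2L+n_x)$. One of the $L+1$ intervals $[\tau_{j+1},\tau_j)$ is used by none of the $L$ positions. For this interval put $\delta=\tau_j$ and $\eta=L\delta^q$. Then
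$$\eta\le\delta^{q_0}/c_0,\qquad\eta\le\delta_M/4.\tag{12}$$
For tuples from $\mathcal H$, each position is now of one of two kinds. Changing an *essential* position alone always moves $X$ by at least $\delta$. Changing any other position alone always moves $X$ by less than $\delta^q$.

Any two increasing tuples from $\mathcal H$ can be joined through increasing tuples by changing each differing position once. First raise entries to the coordinatewise maximum, from right to left. Then lower entries, from left to right. By (11) and (12), some position is therefore essential. Let $a$ be the first essential position and $b$ the last. We have shown:

- **(R1)** Tuples that differ only in position $a$, or only in position $b$, have images at least $\delta$ apart.
- **(R2)** Tuples that agree in positions $a,\dots,b$ have images at most $\eta$ apart.

### 5. The contradiction

We claim that $\varepsilon>\delta^q$. Suppose otherwise, so that $\varepsilon\le\eta$. Split $\mathcal H$ into consecutive blocks $\mathcal H_1,\mathcal H_2,\dots$ of size $t$. For choices $k_i\in\mathcal H_i$, write
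$$X_j=X(k_{j+1},\dots,k_{j+L}).$$
By (R2), $X_j$ depends, up to $\eta$, only on $k_{j+a},\dots,k_{j+b}$. Initially let every $k_i$ be the least element of its block.

*Case (b).* Vary $k_a$ alone to obtain $t$ values $x^i$ of $X_0$. Vary $k_{b+1}$ alone to obtain $t$ values $\tilde x^j$ of $X_1$. Each family is $\delta$-separated, by (R1).

When both choices are made, (R2) gives $\|X_0-x^i\|\le\eta$ and $\|X_1-\tilde x^j\|\le\eta$. The corresponding decoded input $u^{ij}\in\mathcal N_u$ thus satisfies
$$\|f(x^i,u^{ij})-\tilde x^j\|\le c\eta.$$
For large $c_0$, this contradicts (9) and (12).

*Case (a).* Lemma 4 and the form of $g$ show that, for all choices,
$$X_{j+1}=g\big(X_j,(X_{j+1})_d\big)+O(\eta).\tag{13}$$
We build a tree whose point $x^0$ is the initial value of $X_0$.

For $j=0,\dots,d$ in turn, choose $k_{j+1+b}$ in each of the $t$ possible ways. Let $u_j$ be the last coordinate of the current $X_{j+1}$, and put $x^{j+1}=g(x^j,u_j)$. This choice moves each of $X_0,\dots,X_j$ by at most $\eta$. By induction and (13), $X_i=x^i+O(\eta)$ for $i\le j+1$.

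By (R1), the $t$ values of $X_{j+1}$ are $\delta$-separated. They equal $g(x^j,u_j)+O(\eta)$ with the same $x^j$. Since $\eta\le\delta/c_0$, the $t$ values of $u_j$ are $\delta/c$-separated when $c_0$ is large.

Next choose $k_{d+a}$ anew in each of the $t$ ways. This gives $\delta$-separated values $\tilde X$ of $X_d$, while $X_{d+1}$ moves by at most $\eta$. Put $\alpha=\ell(\tilde X)$. By (13), $g(\tilde X,u_d)=x^{d+1}+O(\eta)$, and hence
$$\tilde X=P(x^{d+1},\alpha)+O(\eta).$$
The values of $\alpha$ are therefore $\delta/c$-separated.

Finally choose $k_{d+1+b}$ anew in each of the $t$ ways. This gives $\delta$-separated values $X'$ of $X_{d+1}$, while $X_d$ moves by at most $\eta$. Let $\beta$ be the last coordinate of $X'$. By (13),
$$X'=g\big(P(x^{d+1},\alpha),\beta\big)+O(\eta).$$
Restoring the previous value of $k_{d+a}$ moves $X'$ by at most $\eta$ and returns $X_d$ to $x^d+O(\eta)$. So (13) also gives
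$$X'=g(x^d,\beta)+O(\eta).$$
The values of $\beta$ are thus $\delta/c$-separated. Subtracting the last two equations gives $F=O(\eta)$ at every leaf. For large $c_0$, this contradicts (10) and (12).

In both cases,
$$\varepsilon>\delta^q\ge\tau_0^{\,q^{L+1}}>0.\tag{14}$$
This proves that no tracking model is perfect.

### 6. The quantitative bound

For a $\Lambda$-conditioned model, $\|h_i\|\le2\Lambda$, and $\Phi$ is $cL\Lambda^2$-Lipschitz. We may therefore take $m_1=\lceil\log_2(cL\Lambda^2)\rceil$ with $c$ sufficiently large. Since $m_i\ge i$ and $m_i\ge m_1$, we may also take $m_{i+1}\le cLm_i$. Hence
$$\log_2(1/\tau_0)\le(cL)^{M+2}\log_2\Lambda.$$
The Ramsey bound gives $\log^*M\le cL$. Together with (14), this yields
$$\log_2(1/\varepsilon)\le q^{L+1}(cL)^{M+2}\log_2\Lambda\le\operatorname{tow}(c'L)\log_2\Lambda$$
for an integer $c'$ independent of the model. This is (2). ∎

## Appendix C: Proof of Theorem 3

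**(i) Feasibility.** At time zero the constant steady trajectory is feasible. At later times, shift the previous solution and append its steady input. The constraints of (3) do not involve the reference.

**(ii) Tube.** Let $P(y)$ be the Riccati matrix associated with $K(y)$. Both are continuous near $\mathcal Y$. The linearized closed loop at $p^s(y)$ contracts the $P(y)$-norm by a factor uniformly smaller than one.

The decoded pair is within $cr$ of $p^s(y^\circ(k))$, and $y^\circ$ moves by at most $r$ per step. Put $\xi=x-\hat x$ and $\hat d(k)=\hat x(k+1)-f(\hat x(k),\hat u(k))$. By uniform continuity there are $r_1>0$ and $\lambda<1$ such that, for all small $r$ and $\|\xi(k)\|\le r_1$,
$$\|\xi(k+1)\|_{P(y^\circ(k+1))}\le\lambda\|\xi(k)\|_{P(y^\circ(k))}+c\|\hat d(k)\|.\tag{15}$$
Since $\|\hat d(k)\|\le\varepsilon\le r$, induction gives $\|\xi(k)\|\le cr\le r_1$ and (5). By (4), the plant's state-input pair stays within $cr$ of $p^s(\mathcal Y)$. It therefore satisfies the constraints when $r$ is small.

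**(iii) Convergence.** This step follows [5], and its constants may depend on the model. Let the reference be constant, put $V(y)=\|y-y_t\|_S^2$, and let $y_k^*$ be the optimal $y_s$ at time $k$. The shifted solution shows that the optimal cost decreases by at least the first stage cost. Hence $z(k)-z^s(y_k^*)\to0$.

Fix a small $\sigma>0$ and put $y'=(1-\sigma)y_k^*+\sigma y_{sr}$. The constant input $v^s(y')$ brings the lifted state to $z^s(y')$ in $2L+2$ steps. Since $\mathcal Z_s\subset\operatorname{int}\mathcal Z$, this input is feasible for large $k$. Optimality and convexity give
$$V(y_k^*)\le c\big(\|z(k)-z^s(y_k^*)\|^2+\sigma^2\big)+(1-\sigma)V(y_k^*)+\sigma V(y_{sr}).$$
Thus $\limsup_kV(y_k^*)-V(y_{sr})\le c\sigma$ for every small $\sigma$. It follows that $y_k^*\to y_{sr}$ and $z(k)\to z^s(y_{sr})$.

The decoders are continuous, depend only on $z$ in this model, and are exact at steady pairs. So $\hat x(k)\to x^s(y_{sr})$ and $\hat d(k)\to0$. By (15), $\xi(k)\to0$, and therefore $y(k)\to y_{sr}$. ∎

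## References

[1] Y. Wang, Y. Yang, Y. Pu and C. Manzie, "Data-driven predictive tracking control based on Koopman operators," arXiv:2208.12000, 2022.

[2] M. Korda and I. Mezić, "Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control," *Automatica*, vol. 93, 2018.

[3] B. Lusch, J. N. Kutz and S. L. Brunton, "Deep learning for universal linear embeddings of nonlinear dynamics," *Nature Commun.*, vol. 9, 2018.

[4] H. Shi and M. Q.-H. Meng, "Deep Koopman operator with control for nonlinear systems," *IEEE Robot. Autom. Lett.*, vol. 7, 2022.

[5] D. Limon, I. Alvarado, T. Alamo and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, vol. 44, 2008.

[6] X. Shang, M. Haseli, J. Cortés and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537, 2026.

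[7] J. Heeg and K. Worthmann, "Limitations of LTI Koopman modeling for nonlinear control systems," arXiv:2604.25290, 2026.

[8] B. Jakubczyk, "Feedback linearization of discrete-time systems," *Syst. Control Lett.*, vol. 9, 1987.

[9] E. Aranda-Bricaire, Ü. Kotta and C. H. Moog, "Linearization of discrete-time systems," *SIAM J. Control Optim.*, vol. 34, 1996.

[10] E. Aranda-Bricaire and C. H. Moog, "Linearization of discrete-time systems by exogenous dynamic feedback," *Automatica*, vol. 44, 2008.

[11] J. Diwold, B. Kolar and M. Schöberl, "A trajectory-based approach to discrete-time flatness," arXiv:2012.08170, 2020.

[12] L. Baratchart and J.-B. Pomet, "On local linearization of control systems," *J. Dyn. Control Syst.*, vol. 15, 2009.

[13] R. Cole and U. Vishkin, "Deterministic coin tossing with applications to optimal parallel list ranking," *Inform. Control*, vol. 70, 1986.

[14] A. V. Goldberg, S. A. Plotkin and G. E. Shannon, "Parallel symmetry-breaking in sparse graphs," *SIAM J. Discrete Math.*, vol. 1, 1988.

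[15] W. Krieger, "On the subsystems of topological Markov chains," *Ergodic Theory Dynam. Systems*, vol. 2, 1982.

[16] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.

[17] M. Naor and L. Stockmeyer, "What can be computed locally?" *SIAM J. Comput.*, vol. 24, 1995.

[18] P. Erdős and R. Rado, "A combinatorial theorem," *J. London Math. Soc.*, vol. 25, 1950.

[19] P. Rouchon, "Necessary condition and genericity of dynamic feedback linearization," *J. Math. Syst. Estim. Control*, vol. 4, 1994.

[20] J. W. Grizzle and P. V. Kokotović, "Feedback linearization of sampled-data systems," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[21] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[22] P. Erdős and R. Rado, "Combinatorial theorems on classifications of subsets of a given set," *Proc. London Math. Soc.* (3), vol. 2, 1952.
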